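# Minimal connectivity for bursting with facilitation-depression and afterhyperpolarization in the fast-voltage limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the facilitation-depression model with afterhyperpolarization (AHP) of Zonca and Holcman, bursts are organized by a saddle-point that exists only above a connectivity $J_c$. Yet simulations also show bursts below $J_c$. We ask how weakly connected a network can be and still keep bursting. Without noise or AHP, we prove that all activity dies out when $J<J_c$. We then let the voltage time constant $\tau$ tend to zero at fixed noise amplitude. Without AHP, if $J\le\frac{23-\sqrt{17}}{32}J_c$, then for all noise amplitudes and synaptic parameters, bursting stops after a transient for a time at least exponential in $1/\tau$. The constant is optimal, and we compute the exact threshold in the limit of slow depression. With AHP, whose time constants are kept fixed, we determine the minimal connectivity over all noise amplitudes and AHP thresholds, provided that facilitation dominates at rest and depression is slow enough. It can be an arbitrarily small fraction of $J_c$. For the published synaptic parameters and AHP thresholds, $2.44\le J\le2.76$ and strong noise, the network keeps bursting with AHP and stops without it.

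## Introduction

Population bursts are brief episodes during which the neurons of a network fire together. They rely on recurrent excitation and disappear when the connections are too weak. Because activity changes the synapses, the strength needed cannot be read from the resting state: facilitation raises the coupling, while depression lowers it.

Mean-field models with dynamic synapses [2] describe these effects with a few variables. In such models, recovery from depression paces episodic activity [3] and prepares population spikes [4]. Barak and Tsodyks [5] computed the connectivities at which active equilibria appear and become stable, and Mi et al. [6] studied the long transients just below the first of these values. Equilibria do not determine the global dynamics, which can be chaotic in a closely related model [7]. Noise can also make an excitable system oscillate, as Luçon and Poquet proved for mean-field FitzHugh–Nagumo networks [9].

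Zonca and Holcman [1] added AHP to the stochastic facilitation-depression model to account for long interburst intervals. They describe a burst as an escape across the stable manifold $\Sigma$ of a saddle-point (see also [8]). For their synaptic parameters, however, the saddles exist only when $J\ge J_c\approx3.77$, whereas their simulations show bursts from $J\approx3.2$ on [1, Section 2.5]. These bursts have no separatrix to cross. How far below $J_c$ can bursting be sustained, and does AHP help or hinder it? We are not aware of an earlier bound on this range.

We work in the limit where the voltage is much faster than the synapses, a separation also used in [1, Section 2]. The noise is not assumed to be small.

There are two main sections. In the first, we exclude sustained deterministic activity below $J_c$ and derive the limit of the stochastic dynamics. In the second, we compute how much connectivity the noise can replace, first without and then with AHP. The technical estimates are in the appendix.

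## 1 A facilitation-depression model with a fast voltage

### 1.1 Model description

The variables of [1] are the mean voltage $h$, the facilitation $x$ and the depression $y$. Facilitation and depression have rates $K,L$ and recovery times $\tau_f,\tau_r$. We measure time in units of $\tau_f$ and voltage in units of $1/(K\tau_f)$. Without AHP, the model reads

$$
\begin{aligned}
\tau\,dh&=(-h+gh^+)\,dt+\sigma\sqrt\tau\,dW,\qquad g=Jxy,\\
\dot x&=X-x+(1-x)h^+,\\
\dot y&=\varepsilon(1-y-\kappa xyh^+),
\end{aligned}\tag{1}
$$

where $h^\pm=\max(\pm h,0)$ and

$$
\varepsilon=\frac{\tau_f}{\tau_r},\qquad \kappa=\frac{L\tau_r}{K\tau_f},\qquad \lambda=\varepsilon\kappa=\frac LK .
$$

We call $g$ the gain. Throughout, $0<X<1$ and $0<J<1/X$, so that the resting state $A=(0,X,1)$ is stable. The pair $(x,y)$ stays in $[X,1)\times(0,1]$.

To include AHP, one replaces $\tau$ by $\tau_0$, and $h$ by $h-T_0$ on the right-hand sides of (1). We read the steps of [1] as three consecutive phases, with $0<Y_h<Y_{AHP}<1$ and $T_{AHP},H_{AHP}<0$.

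- **Fast phase.** Here $(\tau_0,T_0)=(\tau,0)$, until the first time that $y\le Y_h$ and $\dot y\ge0$.
- **Hyperpolarization.** Here $(\tau_0,T_0)=(\tau_{mAHP},T_{AHP})$, until $y\ge Y_h$.
- **Recovery.** Here $(\tau_0,T_0)=(\tau_{sAHP},0)$, until $y\ge Y_{AHP}$ and $h\ge H_{AHP}$. A new fast phase then starts.

We let $\tau\to0$ with all other parameters fixed. A burst then has height of order $1/\tau$. For a network started at $A$, let $N_\eta(T)$ count the intervals $[k,k+1)\subset[0,T]$, $k$ an integer, in which $\tau h$ reaches $\eta$.

The network **keeps bursting** if, for some $\eta>0$,

$$
\liminf_{T\to\infty}\frac1T\liminf_{\tau\to0}\mathbb E N_\eta(T)>0 .
$$

It is **quiet** if there is a time $T$ such that, for every $\eta>0$, some $c>0$ and all small $\tau$,

$$
\mathbb P\big(\tau h<\eta\text{ on }[T,e^{c/\tau}]\big)\ge1-e^{-c/\tau}.
$$

These two properties exclude each other.

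### 1.2 Phase-space analysis without noise

The constant rate that holds the facilitation at $x$ is

$$
r(x)=\frac{x-X}{1-x},\qquad\text{so that}\qquad \dot x=(1-x)\big(h^+-r(x)\big).
$$

Equilibria with $h>0$ correspond to the solutions in $(X,1)$ of

$$
J=j(x),\qquad j(x)=\frac1x+\kappa r(x).
$$

The function $j$ is convex, and its minimum on $[X,1)$ is

$$
J_c=\begin{cases}1-\kappa X+2\sqrt{\kappa(1-X)}&\text{if }\kappa X^2<1-X,\\ 1/X&\text{otherwise.}\end{cases}\tag{2}
$$

This is the known threshold for active equilibria [5, 6]. We show that no other form of activity survives below it.

**Theorem 1.** *Let $\sigma=0$ and $J<J_c$. For every $\tau>0$, every solution of (1) converges to $A$.*

*Proof.* The case $h(0)\le0$ is immediate. Otherwise $h>0$ and $x>X$ for all $t>0$. We use a function with logarithmic terms of Volterra type,

$$
V=\kappa\tau h+\frac{Jy}{\varepsilon}-\kappa\log(1-x)+\tau\left(\frac{\log h}{x}+\int_X^x\frac{\log r(u)}{u^2}\,du\right).
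$$

The sum of the first three terms has derivative $J-Jy-\kappa r$. The last term has derivative $Jy-1/x-\tau(\log h-\log r)\dot x/x^2$. Therefore

$$
\dot V=J-j(x)-\tau\,\frac{1-x}{x^2}\,(h-r)(\log h-\log r)\le J-J_c<0 .
$$

All terms of $V$ other than $\tau(\log h)/x$ are bounded below. Hence $h\to0$ exponentially, and then $x\to X$ and $y\to1$. ∎

### 1.3 Limit trajectories with noise

We now take $\sigma>0$. If the gain is frozen at $g<1$, the stationary density $p_g$ of the voltage is proportional to $\exp\big(-[h^2-g(h^+)^2]/\sigma^2\big)$. The mean firing rate is

$$
m(g)=\int h^+p_g\,dh=\frac{\sigma}{\sqrt\pi\,\rho(1+\rho)},\qquad \rho=\sqrt{1-g}.\tag{3}
$$

The averaged system is therefore

$$
\dot x=X-x+(1-x)m(g),\qquad \dot y=\varepsilon\big(1-y-\kappa xy\,m(g)\big).\tag{4}
$$

Since $m$ diverges at $g=1$, classical averaging [10] stops where a burst begins. To continue, we use the activity as part of the clock, an idea used for blow-up in integrate-and-fire networks [11]. Starting from a time $t_0$, we set

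$$
\Theta=\int_{t_0}^{t_0+t}h^+\,du,\qquad s=t+\Theta .
$$

A **limit curve** is a Lipschitz function $(t,x,y,U)$ of $s\ge0$, with $t(0)=0$, $(x,y)\in[X,1]\times[0,1]$, $U\ge0$ and $U(0)\le J/\lambda$, which obeys the following rules for almost every $s$.

- **Quiescent regime** ($U=0$ and $g<1$). Here $dt/ds=1/(1+m(g))$, and $(x,y)$ follows (4) in the time $t$.
- **Burst regime** (all other states). Here

$$
\frac{dt}{ds}=0,\qquad \frac{dx}{ds}=1-x,\qquad \frac{dy}{ds}=-\lambda xy,\qquad \frac{dU}{ds}=g-1.\tag{5}
$$

The variable $U$ stands for $\tau h$. We will not need uniqueness of limit curves.

**Lemma 1.** *Fix $S,\eta>0$ and a compact set $\mathcal K\subset[X,1]\times[0,1]$. There is $c>0$ such that, for all small $\tau$ and every solution of (1) started with $(x,y)\in\mathcal K$ and $|h|\le\tau^{-1/2}$, the following holds with probability at least $1-e^{-c/\tau}$. For every $t_0\in[0,e^{c/\tau}]$, the path $s\mapsto(t,x,y,\tau h)$ stays at distance less than $\eta$ from some limit curve on $[0,S]$. For $t_0=0$, this curve can be chosen to start in $\mathcal K$ with $U=0$.*

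The proof is in Appendix A.1.

Time cannot stall on a limit curve. With $\Theta=s-t$, the equation for $y$ gives

$$
\int g\,d\Theta\le\frac J\lambda(1+\varepsilon t),\tag{6}
$$

and the same bound holds for solutions of (1). Moreover $d\Theta\le m(\frac12)\,dt+2g\,d\Theta-dU$. This follows from (5) in the burst regime, and by separating the cases $g\le\frac12$ and $g>\frac12$ in the quiescent regime. Hence all limit curves satisfy

$$
s\le C(1+t(s)).\tag{7}
$$

Let $\mathcal D=\{X\le x\le1,\ 0<y\le1,\ g<1\}$. We call $\mathcal T\subset\mathcal D$ a **trap** if the solutions of (4) started in $\mathcal T$ stay there for all $t\ge0$, and if $\dot x\ge c_0>0$ on $\mathcal D\setminus\mathcal T$.

**Lemma 2.** *If (4) has a trap, the network without AHP is quiet.*

*Proof.* On a limit curve, $y>0$ as soon as $t>0$, and bursts do not decrease $x$. Thus $dx\ge c_0\,dt$ until the curve reaches $\mathcal T$ with $U=0$. Since $x\le1$, (7) shows that this happens before some $S$ that does not depend on the curve. From then on $g<1$ and $U=0$. Every limit curve therefore has $U(S)=0$.

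Any time in $[S,e^{c/\tau}]$ corresponds to $s=S$ for a suitable $t_0\ge0$, so Lemma 1 gives the result. ∎

## 2 Computing the minimal connectivity

### 2.1 A bound for all noise amplitudes

Two logarithmic derivatives govern the feedback loop. The first measures how the rate responds to the gain:

$$
\mu(g)=\frac{gm'(g)}{m(g)}=\frac{(1-\rho)(1+2\rho)}{2\rho^2}.
$$

It increases from $0$ to $\infty$ on $[0,1)$ and does not depend on $\sigma$. The second measures how the facilitation responds to the rate:

$$
E(x)=\frac{r(x)}{xr'(x)}=\frac{(x-X)(1-x)}{x(1-X)}\le\frac{1-\sqrt X}{1+\sqrt X},
$$

with equality at $x=\sqrt X$. We set

$$
n=\min\left\{2,\frac{1+\sqrt X}{1-\sqrt X}\right\},\qquad q=\frac{1+\sqrt{8n+9}}{4(n+1)},\qquad \gamma=\gamma(X)=1-q^2 .\tag{8}
$$

Then $E\le1/n$, $\mu(\gamma)=n$ and $q\ge\frac12$. Moreover

$$
\gamma(X)>\lim_{X\to0}\gamma(X)=\frac{23-\sqrt{17}}{32}\approx0.59 .
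$$

**Theorem 2.** *If $J\le\gamma(X)J_c$, the network without AHP is quiet, for all $\sigma,\varepsilon,\kappa>0$.*

*Proof.* We construct a trap. Define

$$
\ell(g)=\frac{1/\mu(g)-1/n}{1/g-1/\gamma},\qquad \theta=\frac{d\log\ell}{d\log m}.
$$

We check in Appendix A.2 that $\ell$ extends smoothly to $[0,1)$ and that

$$
\frac43\le\ell\le2,\qquad 0\le\theta<\frac1{16},\qquad 2+\frac{x}{1-x}\ge\frac{17}{16}\,n\quad\text{for }X\le x<1.\tag{9}
$$

With $\dot x$ given by (4), let

$$
\mathcal T=\left\{(x,y)\in\mathcal D:\ \dot x\le\frac{\varepsilon Jx^2}{n\,\ell(g)}\right\}.
$$

On $\mathcal D\setminus\mathcal T$ we have $\dot x\ge\varepsilon JX^2/4$. It remains to exclude the two ways of leaving $\mathcal T$.

**Exit through the curve of equality.** On this curve, $x<1$ and

$$
v:=\frac{\dot x}{x}=\frac{\varepsilon Jx}{n\ell}>0,\qquad m=r+b,\qquad\text{where }b:=\frac{\varepsilon Jx^2}{n(1-x)\ell(g)} .
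$$

Since $m\ge r$ and $j(x)\ge J_c\ge J/\gamma$,

$$
\frac{\dot y}{y}\le\varepsilon x\left(\frac Jg-j(x)\right)\le\varepsilon Jx\left(\frac1g-\frac1\gamma\right)=v\left(\frac n\mu-1\right).
$$

Together with (9), this yields

$$
\frac{\dot m}{m}=\mu\left(v+\frac{\dot y}{y}\right)\le nv,\qquad
\frac{\dot r}{r}=\frac vE\ge nv,\qquad
\frac{\dot b}{b}=\left(2+\frac x{1-x}\right)v-\theta\,\frac{\dot m}{m}>nv .
$$

Hence $\frac{d}{dt}(m-r-b)<nv(m-r-b)=0$, and the flow points strictly into $\mathcal T$.

**Exit through $g=1$.** In $\mathcal T$, the ratio $\dot x/x$ is bounded above, while $\dot y/y=\varepsilon(Jx/g-1-\kappa xm)$ tends to $-\infty$ as $g\to1$. Thus $\dot g<0$ in $\mathcal T$ near $g=1$.

The set $\mathcal T$ is a trap, and Lemma 2 applies. ∎

### 2.2 Exact threshold for slow depression

To see whether Theorem 2 can be improved, we compute the threshold when $\varepsilon$ is small. Define $\Gamma(x)\in(0,1)$ by $\mu(\Gamma(x))E(x)=1$, and set

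$$
J_\sharp=\inf_{X<x<1}\Gamma(x)\,j(x).\tag{10}
$$

Since $\Gamma\ge\gamma$, we have $J_\sharp\ge\gamma J_c$.

**Theorem 3.** *Fix $X$, $\kappa$ and $J<1/X$, and consider the network without AHP.*

1. *If $J<J_\sharp$, then for each $\sigma>0$ it is quiet for all small enough $\varepsilon$.*
2. *If $J>J_\sharp$, there is $\sigma>0$ such that it keeps bursting for all small enough $\varepsilon$.*

We prove both parts in the coordinates $(g,y)$. Let

$$
\xi(g)=\frac{X+m}{1+m},\qquad Y(g)=\frac{g}{J\xi},\qquad F(g)=1-\frac{g\,j(\xi)}{J},
$$

so that $r(\xi)=m$. Then $\dot x=(X+m)(1-Y/y)$, and (4) becomes

$$
\dot g=J(X+m)(y-Y)+\frac gy\,\dot y,\qquad
\dot y=\varepsilon\Big(1-y-\frac{\kappa gm}{J}\Big)=\varepsilon(F+Y-y).\tag{11}
$$

Differentiation gives $gY'/Y=1-\mu(g)E(\xi)$, where

$$
\mu(g)E(\xi)=\frac{\sqrt\pi}{2\sigma}(1-\rho^2)\Big(2+\frac1\rho\Big)\cdot\frac{(1-X)m^2}{(X+m)(1+m)} .
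$$

This product increases strictly from $0$ to $\infty$ with $g$, so it equals $1$ at a single point $g_0$. Thus $Y$ increases on $[0,g_0]$ and decreases to $1/J$ on $[g_0,1)$.

#### 2.2.1 Quiet regime

Suppose that $J<J_\sharp$. For $g\ge g_0$ we have $g\ge\Gamma(\xi)$, hence $F<0$. Also $F\sim-\kappa m/J$ as $g\to1$. There are therefore $c>0$ and $\delta\in(0,g_0)$ such that $F\le-c(X+m)$ on $[g_0-\delta,1)$.

Choose a smooth function $\beta(g)>0$ that equals a large constant $\beta_1$ on $[0,g_0-\delta]$ and a constant $\beta_0<\min(cg_0,\kappa X)/J$ on $[g_0,1)$. Set $\hat Y=Y+\varepsilon\beta$ and $\mathcal T=\mathcal D\cap\{y\le\hat Y(g)\}$. On $\mathcal D\setminus\mathcal T$ we have $\dot x\ge\varepsilon X\min\beta$. On the curve $y=\hat Y$,

$$
\frac1\varepsilon\frac{d}{dt}(y-\hat Y)=(F-\varepsilon\beta)\Big(1-\frac{g\hat Y'}{\hat Y}\Big)-J(X+m)\beta\hat Y' .
$$

This expression is negative in each of three ranges.

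- On $[0,g_0-\delta]$ we have $0\le g\hat Y'/\hat Y\le1$. The expression is at most $1-JX\beta_1\min Y'$, which is negative for large $\beta_1$.
- On $[g_0-\delta,g_0]$ it converges uniformly, as $\varepsilon\to0$, to $F\mu E(\xi)-J(X+m)\beta Y'<0$.
- On $[g_0,1)$ we use $\hat Y=y\le1$. The expression is at most $(X+m)\big(-c-cg_0|Y'|+J\beta_0|Y'|\big)<0$.

Finally, near $g=1$ in $\mathcal T$, we have $\dot g\le\varepsilon[J\beta_0(X+m)+J-\kappa Xgm]<0$. Thus $\mathcal T$ is a trap, and part 1 follows from Lemma 2.

#### 2.2.2 Bursting regime

Suppose that $J>\Gamma(x_0)j(x_0)$ for some $x_0$. Choose $\sigma$ so that $m(\Gamma(x_0))=r(x_0)$. Then $g_0=\Gamma(x_0)$ and $F(g_0)>0$.

Write $Y_0=Y(g_0)$. Since $\dot y$ decreases in both $g$ and $y$, there are $g_1\in(g_0,1)$, $Y_1\in(Y_0,1)$ and $c>0$ such that

$$
\dot y\ge c\varepsilon\quad\text{on }\mathcal R=\{g\le g_1,\ y\le Y_1\}.
$$

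Fix $d>0$ with $Y_1\ge Y_0+2d$ and $Y(g_1)\le Y_0-3d$. Because $g/y=Jx\le J$, (11) gives, uniformly in $\mathcal D$,

$$
\dot g=J(X+m)\big(y-Y(g)+O(\varepsilon)\big),\qquad \dot y=(X+m)\,O(\varepsilon).\tag{12}
$$

At a fixed distance from the graph of $Y$, the gain therefore moves at a speed bounded below, and $dy/dg=O(\varepsilon)$.

Call a quiescent state *primed* if $y\ge2d+\sup_{[g,1)}Y$. The resting state is primed. We follow an arbitrary limit curve from a primed state.

**Phase 1: ignition.** By (12), $g$ reaches $1$ in a bounded time, at a point where $R:=Jy\in[1+Jd,J]$ and $x=1/R$. Along the curve,

$$
d\log g=\Big(\frac Xx-1+\frac\varepsilon y-\varepsilon\Big)dt+\Big(\frac{1-x}{x}-\lambda x\Big)d\Theta .
$$

Near the point just reached, $dt/ds$ is arbitrarily small, and the last bracket is positive because $\lambda=\varepsilon\kappa$ is small. The gain thus crosses $1$ and a burst starts.

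**Phase 2: burst.** Count $s$ from ignition and put $u=\lambda s$. By (5), $s-1\le\int_0^sx\le s$. Therefore

$$
Jy=Re^{-u}+O(\lambda),\qquad \lambda U=R(1-e^{-u})-u+O(\lambda).
$$

Since $(1-x)/x-\lambda x$ decreases with $s$, the gain rises and then falls, and so does $U$. Hence $U$ exceeds $1$ and first returns to $0$ at $u=u_R+o(1)$ as $\varepsilon\to0$. Here $u_R$ is the positive root of the Kermack–McKendrick equation $R(1-e^{-u})=u$ [12].

Strict concavity gives $Re^{-u_R}<1$, uniformly for $R\in[1+Jd,J]$. The burst therefore ends with $y\le1/J-d'$, where $d'>0$ depends on neither $R$ nor $\varepsilon$.

**Phase 3: recovery.** If $g>g_0$ after the burst, then by (12) it falls to $g_0$ in a bounded time, while $y$ changes by $O(\varepsilon)$. In either case we reach a state of $\mathcal R$ with $g\le g_0$ and $y<1/J<Y_0-3d$.

Now $y$ increases, and by (12) the gain cannot exceed $g_0$ before $y\ge Y_0-d$. Within a time $1/(c\varepsilon)$, the curve reaches either $y=Y_1$, or $g=g_1$ with $y\ge Y_0-d$. Both states are primed. Since $\dot y\le\varepsilon$, this phase lasts at least $2d/\varepsilon$.

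For fixed small $\varepsilon$, every limit curve started at $A$ thus has bursts of height at least $1$, at intervals bounded above and below. Lemma 1 with $t_0=0$, together with (7), proves part 2. ∎

#### 2.2.3 Optimality of the constant

Let $X\le1/9$ and take $\kappa=(1-\sqrt X)^2/(X(1-X))$. Then $j$ is minimal at $\sqrt X$, where $\Gamma=\gamma(X)$. Hence $J_\sharp=\gamma(X)J_c$. Applying Theorem 3, and then letting $X\to0$, we obtain the following.

**Corollary.** *For each $X\le1/9$, the constant $\gamma(X)$ in Theorem 2 cannot be increased. The best constant valid for all $X$ is $(23-\sqrt{17})/32$.*

### 2.3 Minimal connectivity with AHP

Without AHP, the background firing that builds up facilitation also keeps the synapses depressed. AHP interrupts this firing, so that the noise later acts on recovered synapses. The relevant quantity is then the largest gain that can be reached from rest.

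Let $x_*$ be the positive root of $\lambda x^2=1-x$, a value that also appears in the stability analysis of [5]. We assume $X<x_*$, which means that firing raises the gain at rest. Define

$$
\varphi(x)=\lambda\Big(\log\frac{1-X}{1-x}-x+X\Big),\qquad y_*=e^{-\varphi(x_*)},\qquad J_*=\frac1{x_*y_*}.\tag{13}
$$

The product $ye^{\varphi(x)}$ is conserved by (5), and $xe^{-\varphi(x)}$ is maximal at $x_*$. In particular $1<J_*<1/X$. The value $J_*$ depends only on $X$ and $L/K$.

**Theorem 4.** *Assume $X<x_*$ and consider the network with AHP.*

1. *If $J<J_*$ and $\varepsilon\le\min\{1,(1-X)/(J_*-1)\}$, it is quiet for all noise amplitudes and AHP parameters.*
2. *If $J>J_*/Y_{AHP}$ and $Y_h<y_*Y_{AHP}$, it keeps bursting for all large enough $\sigma$.*

*Under the condition on $\varepsilon$, $J_*$ is therefore the infimum of the connectivities that sustain bursting for some noise amplitude and AHP thresholds.*

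#### 2.3.1 Largest reachable gain

Let $\psi=e^{-\varphi}$ on $[X,x_*]$ and $\psi=1/(J_*x)$ on $[x_*,1]$. Then $\psi$ is $C^1$, $x\psi\le1/J_*$, and

$$
\omega:=-\frac{\psi'}{\psi}=\min\Big\{\frac{\lambda x}{1-x},\frac1x\Big\}.
$$

In every phase, $w=\log(y/\psi(x))$ satisfies

$$
\dot w=\varepsilon\Big(\frac1y-1\Big)-(x-X)\omega+\big[(1-x)\omega-\lambda x\big](h-T_0)^+ .
$$

The bracket is nonpositive. When $w\ge0$, it follows that $\dot w\le\varepsilon(1/\psi-1)-(x-X)\omega$. We check that this bound is nonpositive.

- On $[X,x_*]$, $\psi''=\lambda(\lambda x^2-1)\psi/(1-x)^2<0$. Concavity and $\psi(X)=1$ give $1/\psi-1\le(x-X)\omega$, and $\varepsilon\le1$.
- On $[x_*,1]$, the bound equals $\varepsilon(J_*x-1)-1+X/x$. This function is convex, and it is nonpositive at $x_*$ by the first case and at $1$ by assumption.

Since $w(0)=0$, we have $w\le0$, and hence $g\le J/J_*<1$, at all times.

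For $h>0$, the drift of $h$ is thus at most $-(1-J/J_*)h/\tau_0$. With $\alpha=(1-J/J_*)/(2\sigma^2)$, Itô's formula shows that $\exp(\alpha(h^+)^2)$ has drift at most $C/\tau$ for small $\tau$. By optional stopping,

$$
\mathbb P\Big(\sup_{[0,T]}\tau h\ge\eta\Big)\le(1+CT/\tau)\,e^{-\alpha\eta^2/\tau^2}.
$$

Taking $T=e^{1/\tau}$ proves part 1.

#### 2.3.2 A burst after each AHP

Consider a fast phase that starts with $y\ge Y_{AHP}$ and $|h|\le\tau^{-1/2}$. It follows (1) until it ends, so Lemma 1 applies with $\mathcal K=[X,1]\times[Y_{AHP},1]$. The estimates below are uniform in the initial state.

**Occurrence of a burst.** On every limit curve,

$$
\frac{dt}{ds}\le\nu:=\frac1{1+m(0)},
$$

and $\nu\to0$ as $\sigma\to\infty$. By Gronwall's inequality, on bounded intervals of $s$ the pair $(x,y)$ stays within $O(\nu)$ of the solution of its two equations in (5).

That solution first satisfies $x\ge x_*$ at a bounded value $s_1\ge0$. At this point $y\ge y_*Y_{AHP}>Y_h$ and $g\ge JY_{AHP}/J_*>1$. Moreover its $y$ decreases and satisfies $y\le e^{-\lambda Xs}$. There are therefore $\delta,S_1>0$ such that, for large $\sigma$, every limit curve started in $\mathcal K$ obeys

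$$
y\ge Y_h+\delta\ \text{ on }[0,s_1+\delta],\qquad g\ge1+\delta\ \text{ on }[s_1,s_1+\delta],\qquad y(S_1)\le Y_h-\delta .
$$

In particular $U(s_1+\delta)\ge\delta^2$. With probability tending to $1$, $\tau h$ thus reaches $\delta^2/2$ before $y$ reaches $Y_h$, and $y$ reaches $Y_h$ before $s=S_1$.

**End of the fast phase.** Once $y$ has reached $Y_h$, the phase ends no later than the first time that $h\le0$. Take $\sigma$ large enough that $\nu(1+J/\kappa)\le\frac12$, and put $S_2=S_1+4J/\lambda+1$. If $h$ stayed positive on $[S_1,S_2]$, then (1) and (6) would bound the increment of $\tau h$ on this interval by

$$
\frac J\lambda-\frac{S_2-S_1}{2}+o(1)=-\frac J\lambda-\frac12+o(1),
$$

where $o(1)$ is in probability. This contradicts $\tau h\le J/\lambda+o(1)$, which follows from (14) below.

With probability tending to $1$, the phase therefore ends before $s=S_2$. At that moment $\dot y=0$ and $y\ge Y_{AHP}e^{-\lambda S_2}$, so $h=(1-y)/(\kappa xy)$ lies in a fixed bounded interval.

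**Succession of cycles.** By Appendix A.3, the AHP that follows has a bounded mean duration and ends with $\mathbb Eh^2\le C$. With probability at least $1-C\tau$, the next fast phase satisfies our initial assumptions.

By the strong Markov property and Markov's inequality, there is $C_1$ such that, for each fixed $k$, at least $k$ cycles with a burst occur before time $C_1k$, with probability at least $\frac12-o(1)$. Successive bursts are separated by at least $(Y_{AHP}-Y_h)/\varepsilon$, because $\dot y\le\varepsilon$. This proves part 2. ∎

### 2.4 Thresholds for the published parameters

The values in [1] are $X=0.08825$, $K=0.037$, $L=0.028$, $\tau_f=0.9$ s, $\tau_r=2.9$ s, $Y_h=0.5$ and $Y_{AHP}=0.85$. They give $\varepsilon\approx0.310$, $\kappa\approx2.438$, $\gamma\approx0.7336$, $x_*\approx0.665$ and $y_*\approx0.725$. The conditions of Theorem 4 on $X$, $\varepsilon$ and $Y_h$ all hold.

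| Threshold | Value | Meaning |
|---|---|---|
| $J_c$ | 3.767 | Below it, activity dies out without noise or AHP |
| $\gamma J_c$ | 2.763 | Below it, the network without AHP is quiet for all $\sigma$ |
| $J_*/Y_{AHP}$ | 2.439 | Above it, the network with AHP keeps bursting for large $\sigma$ |
| $J_*$ | 2.073 | Below it, the network with AHP is quiet for all $\sigma$ |

*Table 1: Connectivity thresholds. The last three refer to the limit $\tau\to0$.*

Evaluating (10) at $x=0.38$ gives $J_\sharp<2.81$. For these $X$ and $\kappa$, no bound valid for all $\varepsilon$ can thus improve on Theorem 2 by more than 2%.

For $2.44\le J\le2.76$ and strong noise, the network keeps bursting with AHP and is quiet without it. This gap can be made arbitrarily wide: if $\lambda$ is fixed while $X\to0$ and $\kappa\to\infty$, then $J_*$ stays bounded and $J_c\to\infty$.

## Conclusion and discussion

Without noise or AHP, the network cannot sustain any activity once its active equilibria have disappeared. When the voltage is fast, noise can sustain bursts below that point, but it replaces at most a fraction $(9+\sqrt{17})/32\approx41\%$ of the connectivity. Noise combined with AHP can replace a fraction arbitrarily close to one.

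AHP was introduced in [1] to lengthen the interburst intervals. In weakly connected networks it can have the opposite effect, turning exponentially long silences into bursting at a positive rate. That recovered synapses favour a population spike is a familiar mechanism [3, 4]. Theorems 2 and 4 identify a range of connectivities in which no noise amplitude can substitute for this enforced recovery. In that range, the model predicts that blocking AHP suppresses bursting.

Our stochastic results are asymptotic, and we have not quantified how small $\tau$ must be. In particular, they do not compute the value $J\approx3.2$ observed in [1] at $\tau=0.05$ s and one noise amplitude. The exact threshold without AHP at a given $\varepsilon$, and the best constant for $X>1/9$, remain open.

## A Appendix: detailed computations

### A.1 Convergence to limit curves

We prove Lemma 1 by the corrector method of stochastic averaging [10], applied at frozen values of the gain.

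**Correctors.** For each rational $a<1$, define $\chi_a$, up to a constant, by

$$
\chi_a'(h)=\frac{2}{\sigma^2p_a(h)}\int_h^\infty\big(u^+-m(a)\big)p_a(u)\,du .
$$

The integral vanishes at $\pm\infty$, and it first increases and then decreases, so $\chi_a'\ge0$. The function $\chi'_a$ tends to $0$ at $-\infty$ and to $1/(1-a)$ at $+\infty$, so it is bounded by a constant $C_a$. It solves

$$
\tfrac{\sigma^2}{2}\chi_a''+(-h+ah^+)\chi_a'=m(a)-h^+ .
$$

**A likely event.** Put $M=\sigma\sqrt\tau\,W$ and $M_a=\sigma\sqrt\tau\int\chi_a'(h)\,dW$. Enumerate the rationals below $1$ as $a_1,a_2,\dots$. Let $\Omega_k$ be the event that $M,M_{a_1},\dots,M_{a_k}$ change by at most $1/k$ over every subinterval of $[0,e^{c/\tau}+k]$ of length at most $k$.

The quadratic variations of these martingales grow at rate $O(\tau)$. The exponential martingale inequality and a union bound give $\mathbb P(\Omega_k)\ge1-e^{-c/\tau}$ for some $c=c_k>0$ and all small $\tau$.

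It suffices to show that, for some $k$, the conclusion of the lemma holds almost surely on $\Omega_k$ whenever $\tau<1/k$. Otherwise, for each $k$ we can choose $\tau_k<1/k$, a sample path in $\Omega_k$ and a time $t_0$ for which it fails. We show that a subsequence of these paths converges to a limit curve.

**Bounds on the voltage.** Let $\tau\,dZ=-Z\,dt+dM$ with $Z(0)=h(0)$. Integration by parts gives

$$
\tau Z(t)=\tau h(0)e^{-t/\tau}+\int_0^\infty\big[M(t)-M((t-\tau u)^+)\big]e^{-u}\,du .
$$

Hence $|\tau Z|\le\sqrt\tau+2/k$ on $\Omega_k$. The functions $D=\tau(h-Z)$ and $\tilde D=J(1-y)/\lambda$ satisfy

$$
\dot D=-D/\tau+gh^+,\qquad \dot{\tilde D}=-\varepsilon\tilde D+gh^+,\qquad D(0)=0 .
$$

For $\tau\le1/\varepsilon$, comparison gives $0\le D\le\tilde D$, that is,

$$
\tau Z\le\tau h\le\tau Z+\frac J\lambda(1-y).\tag{14}
$$

Along our sequence, $\tau h^-\to0$ and $\tau h\le J/\lambda+o(1)$, uniformly.

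**Compactness.** The functions $t,\Theta,x,y$ are uniformly Lipschitz in $s$. Along a subsequence they converge locally uniformly, and $\tau h(t_0)$ converges. By (1),

$$
\tau h^+=z+\int h^-dt,\qquad z=\tau h(t_0)+\int(g-1)\,d\Theta+\Delta M+\tau h^- .
$$

The term $\int h^-dt$ is nondecreasing and grows only where $h^+=0$. By Skorokhod's lemma [13, Lemma 3.6.14], such a term equals $\max_{[0,s]}z^-$. Since $z$ converges locally uniformly, $\tau h$ converges locally uniformly to a Lipschitz function $U\ge0$. This function satisfies $dU\ge(g-1)\,d\Theta$, with equality on $\{U>0\}$.

**Identification of the limit.** Where $U>0$, the voltage tends to infinity. Thus $dt/ds=0$ there, and (5) holds.

To treat $\{U=0\}$, we use Itô's formula:

$$
\tau\,d\chi_a(h)=m(a)\,dt-d\Theta+(g-a)\chi_a'\,d\Theta+dM_a .
$$

On any compact interval where the limit satisfies $g>a$, this gives $\Delta\Theta\ge m(a)\Delta t-C_a|\Delta U|$. Where $g<a$, it gives $\Delta\Theta\le m(a)\Delta t+C_a|\Delta U|$.

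At almost every point of $\{U=0\}$ we have $dU/ds=0$. If $g<1$ at such a point, we let $a$ tend to $g$ from both sides and obtain $d\Theta/ds=m(g)\,dt/ds$, which is the quiescent regime. If $g\ge1$, we let $a\to1$ and obtain $dt/ds=0$. Then $0=dU/ds\ge g-1\ge0$, so (5) holds.

The limit is therefore a limit curve. If $t_0=0$ along the sequence, it starts in $\mathcal K$ with $U=0$. This contradicts the choice of the paths. ∎

### A.2 Estimates on the function $\ell$

We prove (9). Substituting $g=1-\rho^2$ and $\gamma=1-q^2$ gives

$$
\ell=\frac{2(1+\rho)(1+q)(\rho+q+\rho q)}{(\rho+q)(1+2\rho)(1+2q)}=\frac{2(1+q)}{1+2q}\,(1-f),\qquad f=\frac{(1-q)\rho^2}{(\rho+q)(1+2\rho)} .
$$

We have

$$
\rho\frac{df}{d\rho}=f\Big(\frac q{\rho+q}+\frac1{1+2\rho}\Big)\ge0 .
$$

Thus $\ell$ decreases with $\rho$, from a value below $2$ at $\rho=0$ to $4/3$ at $\rho=1$. Since $q\ge\frac12$,

$$
\frac{1-q}{\rho+q}\le\frac1{1+2\rho},\qquad \frac{q(1-q)}{(\rho+q)^2}\le\frac1{(1+2\rho)^2}.
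$$

Hence $f\le\frac19$ and $\rho\,df/d\rho\le2\rho^2/(1+2\rho)^3$. Using (3),

$$
0\le\theta=\frac{\rho\,df/d\rho}{1-f}\cdot\frac{1+\rho}{1+2\rho}\le\frac{9\rho^2(1+\rho)}{4(1+2\rho)^4}<\frac1{16}.
$$

The last inequality follows from

$$
(1+2\rho)^4-36\rho^2(1+\rho)=1+4\rho\,(2-3\rho-\rho^2+4\rho^3),
$$

where the last factor is at least $2-4\rho(1-\rho)(1+\rho)\ge0$ on $[0,1]$.

It is enough to check the third inequality of (9) at $x=X$. For $X\ge1/9$ it reads $X/(1-X)\ge1/8$. For $X\le1/9$ it reads $16(2-X)\ge17(1+\sqrt X)^2$. Both are equalities at $X=1/9$ and follow by monotonicity.

### A.3 Duration of the AHP

During hyperpolarization or recovery, $u=h-T_0$ solves (1) with a time constant $\tau_0$ that does not depend on $\tau$. Let $Z$ be the Ornstein–Uhlenbeck process with the same time constant, noise and initial value. Then $D=\tau_0(u-Z)\ge0$ and

$$
\frac d{dt}\Big(D+\frac{Jy}\lambda\Big)\le-\frac D{\tau_0}+\frac J\kappa .
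$$

Hence $Z\le u\le Z+C_0$ for a constant $C_0$.

Suppose that $Z$ stays below $-C_0$ for a time $t_*=-\varepsilon^{-1}\log(1-Y_{AHP})$. There is no firing during this time, so at its end $y\ge Y_{AHP}$. Afterwards $y$ does not decrease until $u$ returns to $0$, and $u$ does so no later than $Z$. Either phase is thus over by the time $\zeta$ at which $Z$ has completed such a stay and returned to $0$.

The process $Z$ is positive recurrent, and each attempt started from $0$ produces such a stay within a time $t_*+1$ with a fixed positive probability. Therefore $\mathbb E\zeta\le C(1+Z(0)^2)$. By Itô's formula, at the end of the phase,

$$
\mathbb EZ^2\le Z(0)^2+\frac{\sigma^2}{\tau_0}\,\mathbb E\zeta .
$$

We apply these bounds to the two phases in turn. If the voltage is bounded when the AHP starts, the mean duration of the AHP and the second moment of the final voltage are bounded independently of $\tau$.

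## References

[1] L. Zonca and D. Holcman, Modeling bursting in neuronal networks using facilitation-depression and afterhyperpolarization, arXiv:2001.11432 (2020).

[2] M. Tsodyks, K. Pawelzik and H. Markram, Neural networks with dynamic synapses, *Neural Comput.* 10 (1998).

[3] J. Tabak, W. Senn, M. J. O'Donovan and J. Rinzel, Modeling of spontaneous activity in developing spinal cord using activity-dependent depression in an excitatory network, *J. Neurosci.* 20 (2000).

[4] A. Loebel and M. Tsodyks, Computation by ensemble synchronization in recurrent networks with synaptic depression, *J. Comput. Neurosci.* 13 (2002).

[5] O. Barak and M. Tsodyks, Persistent activity in neural networks with dynamic synapses, *PLoS Comput. Biol.* 3 (2007).

[6] Y. Mi, L. Li, D. Wang and S. Wu, A synaptical story of persistent activity with graded lifetime in a neural system, *Adv. Neural Inf. Process. Syst.* 27 (2014).

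[7] J. M. Cortes et al., Short-term synaptic plasticity in the deterministic Tsodyks–Markram model leads to unpredictable network dynamics, *Proc. Natl. Acad. Sci. USA* 110 (2013).

[8] L. Zonca and D. Holcman, Exit versus escape in a stochastic dynamical system of neuronal networks explains heterogenous bursting intervals, arXiv:2010.06699 (2020).

[9] E. Luçon and C. Poquet, Emergence of oscillatory behaviors for excitable systems with noise and mean-field interaction, a slow-fast dynamics approach, arXiv:1802.06410 (2018).

[10] G. A. Pavliotis and A. M. Stuart, *Multiscale Methods: Averaging and Homogenization*, Springer (2008).

[11] X. Dou and Z. Zhou, Dilating blow-up time: a generalized solution of the NNLIF neuron model and its global well-posedness, preprint (2022).

[12] W. O. Kermack and A. G. McKendrick, A contribution to the mathematical theory of epidemics, *Proc. R. Soc. Lond. A* 115 (1927).

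[13] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer (1991).
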